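# A SHORT PROOF OF THE OPTIMAL BALANCING WEIGHT FOR PRIOR-GUIDED IMPORTANCE WEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prior-Guided Importance Weighting (PGIW) fine-tunes a model by reweighting each target sample with the likelihood ratio of a pretrained model to a target-only fit. Its main theorem identifies the balancing weight that asymptotically minimizes the expected Kullback–Leibler (K-L) divergence. We give a short, self-contained proof. One deterministic lemma on weighted maximum likelihood shows that the PGIW estimator is, to first order, a convex combination of two independent maximum likelihood estimators. The optimal weight is then the ratio of their mean squared errors. The argument treats every dimension at once and needs neither a central limit theorem nor a large-deviation bound. It is also uniform in the weight, and it allows the pretraining sample to be arbitrarily larger than the target sample.

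## 1 INTRODUCTION

When target data are scarce, information from pretraining can reduce the variance of a fine-tuned model at the cost of some bias. Zhang et al. (2026) determined the best trade-off when the source samples are available. Anonymous (2027), which we call *the PGIW paper*, treats the case where only the pretrained model is available. It replaces the missing samples by importance-weighted target samples, and its Theorem 1 states that the same coefficient is still optimal.

The difficulty is that the importance weights depend on the samples they multiply. The existing proof, in equations 25–67 of the PGIW paper, centers the estimator at an auxiliary population maximizer, which it locates by appeal to Zhang et al. (2025). It then expands the reweighted empirical distribution, verifies a cancellation among the resulting terms, and combines two normal limits with a large-deviation estimate. This is done for a scalar parameter and then carried over to vectors.

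We instead compare the PGIW estimator directly with the two estimators from which it is built. This has two benefits.

- **A simpler proof.** The dependence between weights and samples is handled by one Taylor expansion of the likelihood ratio. What remains is the second moment of a sum of two independent sample means.
- **A stronger conclusion.** We bound the loss pointwise, so there is no passage from convergence in distribution to convergence of moments. The bound is uniform in the weight, so it also locates the minimizers of the exact risk.

## 2 PRELIMINARIES

### 2.1 Regularity and Fisher Information

Let $\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, have positive densities $p_\theta$ with respect to a common measure on an arbitrary sample space. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The PGIW paper assumes standard regularity conditions without listing them. We use the following explicit form.

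- **(R1)** $\Theta$ is compact, distinct parameters give distinct distributions, and the target parameter stays in a fixed compact subset of the interior of $\Theta$.
- **(R2)** The map $\theta\mapsto\log p_\theta(x)$ is $M(x)$-Lipschitz on $\Theta$. In the interior it is $C^3$, with second and third derivatives of norm at most $M(x)$. Here $M\ge1$ and $\sup_\theta\mathbb E_\theta M^8<\infty$.
- **(R3)** In the interior, $\mathbb E_\theta\nabla\log p_\theta=0$, and the Fisher information
$$J(\theta)=\mathbb E_\theta\big[\nabla\log p_\theta\,\nabla\log p_\theta^\top\big]=-\mathbb E_\theta\nabla^2\log p_\theta$$
is continuous and positive definite.

Compactness is an explicit assumption of Zhang et al. (2026), whose asymptotic setting the PGIW paper follows. Appendix B.2 treats noncompact $\Theta$ and shows that some global condition is necessary. On a finite alphabet, which is the setting of the type-counting estimate in the existing proof, (R2) holds with constant $M$ whenever the probabilities are positive and $C^3$ on a neighborhood of $\Theta$. We assume nothing about the importance weights.

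### 2.2 Moments of Sample Means

Write $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$. For even $k$ and centered i.i.d. vectors $Y_i$ of fixed dimension,

$$\Big\|\frac1N\sum_{i=1}^NY_i\Big\|_k=O\big(N^{-1/2}\|Y_1\|_k\big).\tag{1}$$

To see this, expand the $k$-th power of one coordinate of the sum. A term has mean zero if some index occurs in it exactly once. There are $O(N^{k/2})$ other terms, and each has mean at most $\|Y_1\|_k^k$ by Hölder's inequality.

### 2.3 Problem Formulation

Take independent i.i.d. samples of sizes $n=N_{\rm tgt}$ and $m=N_{\rm pre}$ from $P_{\theta_{\rm tgt}}$ and $P_{\theta_{\rm pre}}$. Let $\hat\theta_{\rm tgt}$ and $\hat\theta_{\rm pre}$ be their maximum likelihood estimators (MLEs), and let $x_1,\dots,x_n$ be the target sample. For a **balancing weight** $\alpha\ge0$, the PGIW estimator is

$$\hat\theta_{\rm iw}\in\arg\max_{\theta\in\Theta}\sum_{i=1}^n\big(1+\alpha\,r(x_i)\big)\log p_\theta(x_i),\qquad r=\frac{p_{\hat\theta_{\rm pre}}}{p_{\hat\theta_{\rm tgt}}}.\tag{2}$$

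Ties may be broken in any measurable way. The quantity to be minimized is the risk

$$R(\alpha)=\mathbb E\big[D(P_{\theta_{\rm tgt}}\|P_{\hat\theta_{\rm iw}})\big],$$

where $D$ is the K-L divergence and the expectation is over both samples.

## 3 IMPORTANCE WEIGHTING AS INTERPOLATION

### 3.1 The Optimal Balancing Weight

**Theorem 1.** *(proved in Appendix B.1) Assume (R1)–(R3). Let $n\to\infty$ with $n=O(m)$ and $|\theta_{\rm pre}-\theta_{\rm tgt}|=O(n^{-1/2})$, and put*

$$t=\frac{(\theta_{\rm pre}-\theta_{\rm tgt})^\top J(\theta_{\rm pre})(\theta_{\rm pre}-\theta_{\rm tgt})}{d}.$$

*Then, uniformly over $\alpha\ge0$,*

$$R(\alpha)=\frac d2\cdot\frac{1/n+\alpha^2(1/m+t)}{(1+\alpha)^2}+o(1/n).\tag{3}$$

*The unique minimizer of the leading term is the **optimal balancing weight***

$$\alpha^*=\frac{1/n}{1/m+t}=\frac{N_{\rm pre}}{N_{\rm tgt}+tN_{\rm pre}N_{\rm tgt}},\tag{4}$$

*and $R(\alpha^*)=\inf R+o(1/n)$. If also $m=O(n)$, then every sequence with $R(\alpha_n)=\inf R+o(1/n)$ satisfies $\alpha_n/\alpha^*\to1$.*

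**Remark 2.** *Equation 4 is Theorem 1 of the PGIW paper. Optimality there means minimizing the leading term of its equation 64, which is our equation 3 with $\alpha=wm/n$. The formulas are thus due to that paper and to Zhang et al. (2026). We contribute the proof, the uniformity in $\alpha$ with its consequences for the exact risk, and the extension of equation 3 beyond comparable sample sizes.*

The last extension matters in practice. If $m/n\to\infty$, the term $1/m$ in equation 3 is absorbed by the remainder. For $t>0$, the weight $1/(tn)$ therefore attains $\inf R+o(1/n)$. This is the formula used in the experiments of the PGIW paper.

### 3.2 Idea of the Proof

Choose coordinates in which $\theta_{\rm tgt}=0$ and $J(0)=I$, and let $s$ be the score at $0$. To first order, a weighted MLE is then the weighted average of $s$. With $\lambda=\alpha/(1+\alpha)$, the weights in equation 2 are proportional to

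$$1+\lambda(r-1)\approx1+\lambda\,s^\top(\hat\theta_{\rm pre}-\hat\theta_{\rm tgt}).$$

Multiply by $s$ and average over the target sample. The average of $s$ is close to $\hat\theta_{\rm tgt}$, and that of $ss^\top$ is close to $I$. Hence

$$\hat\theta_{\rm iw}\approx(1-\lambda)\hat\theta_{\rm tgt}+\lambda\hat\theta_{\rm pre}.$$

The two MLEs are independent, and the first is centered to first order. Their mean squared errors per coordinate are approximately $1/n$ and $1/m+t$, and $\alpha^*$ is the ratio of these. Appendix B.1 is this computation with the remainders included.

## 4 RELATED WORK

The risk criterion and the local asymptotic regime come from Zhang et al. (2025; 2026). A coefficient of the same form appears in the analysis of linearly combined models by Tong et al. (2021), and Chen et al. (2015) study combinations of an unbiased and a biased estimator in regression. For the estimator in equation 2, the only earlier proof we know is the one in the PGIW paper.

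The benefit of putting an MLE in the denominator of an importance weight is known from Henmi et al. (2007). The closest use of this idea is by Han & Liu (2016), who insert such a ratio in a weighted likelihood to cancel bootstrap noise. The same mechanism operates here. Their samples are drawn from the model in the numerator, and they bound the order of the error rather than optimize a balancing weight.

Lemma 3 below is a deterministic form of the classical arguments of Wald (1949) and Cramér (1946). Zhang et al. (2013) similarly use compactness and eighth moments to turn local expansions into risk bounds. Direct interpolation of pretrained and fine-tuned parameters is the method of Wortsman et al. (2022).

## 5 CONCLUSION

In the local regime, the PGIW estimator agrees to first order with an interpolation of the target-only and pretrained MLEs. This reduces its optimal balancing weight to a variance computation and the minimization of a quadratic.

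# APPENDIX

## A NOTATION

We use the coordinates $J(\theta_{\rm tgt})^{1/2}(\theta-\theta_{\rm tgt})$, so that $\theta_{\rm tgt}=0$ and $J(0)=I$. This leaves $R$ and $t$ unchanged. By (R1) and (R3), it changes distances and $M$ only by bounded factors. Implied constants never depend on $n$, $m$, $\alpha$ or the samples.

| Notation | Description |
|---|---|
| $\mu f$ | The integral $\int f\,d\mu$. |
| $P,\ Q$ | The distributions $P_{\theta_{\rm tgt}}$ and $P_{\theta_{\rm pre}}$, with densities $p$ and $q$. |
| $\hat P,\ \hat Q$ | The empirical distributions of the target and pretraining samples. |
| $\ell_\theta$ | $\log(p_\theta/p)$, so that $\ell_0=0$ and $D(P\Vert P_\theta)=-P\ell_\theta$. |
| $s$ | The score $\nabla\ell_0$, so that $Ps=0$ and $P(ss^\top)=-P\nabla^2\ell_0=I$. |
| $\lambda$ | $\alpha/(1+\alpha)\in[0,1)$. |
| $A$ | The constant $1+\sup_\theta P_\theta M$. |

## B PROOF

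### B.1 PROOF OF THEOREM 1

We first linearize an arbitrary weighted MLE. The lemma will be applied to $\hat P$, to $\hat Q$, to $Q$, and to the reweighted target sample.

**Lemma 3.** *There is a vector $F$ of $O(1)$ functions, including $M$ and the coordinates of $s$, with $|F|=O(M)$ and the following property. If $\mu$ is a nonnegative measure for which $\delta(\mu):=|\mu F-PF|$ is below a fixed positive constant, then every maximizer $\theta$ of $\mu\ell_\theta$ satisfies*

$$|\theta|\le2\delta(\mu),\qquad\theta=\mu s+O\big(\delta(\mu)^2\big).$$

*Proof.* Fix $0<\rho\le1/(2A)$ such that the ball $|\theta|\le\rho$ lies in the interior of $\Theta$. The map $\theta\mapsto p_\theta$ is injective and, by Scheffé's lemma, continuous into $L^1$. Compactness and Pinsker's inequality therefore give a constant $\kappa>0$ such that $P\ell_\theta\le-\kappa$ on $\{\theta\in\Theta:|\theta|\ge\rho\}$. Take a $\kappa/(2A)$-net $T$ of $O(1)$ points in this set, and let

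$$F=\big(M,\ s,\ \nabla^2\ell_0,\ (\ell_\tau)_{\tau\in T}\big).$$

Suppose $\delta=\delta(\mu)<\min(1/4,\kappa/2)$, so that $\mu M\le A$. If $|\theta|\ge\rho$ and $\tau\in T$ is nearest to $\theta$, then

$$\mu\ell_\theta\le\mu\ell_\tau+\kappa/2\le-\kappa+\delta+\kappa/2<0=\mu\ell_0.$$

A maximizer therefore has $|\theta|<\rho$ and is a stationary point. By Taylor's theorem,

$$0=\mu\nabla\ell_\theta=\mu s-\theta+e,\qquad|e|\le\delta|\theta|+\tfrac12A|\theta|^2\le\tfrac12|\theta|.$$

Thus $|\theta|\le2|\mu s|\le2\delta$, and hence $e=O(\delta^2)$. □

**Step 1: a pointwise formula for the loss.** Put $K=\max_{i\le n}M(x_i)\ge1$ and

$$S=(1-\lambda)\hat Ps+\lambda\hat Qs,\qquad\varepsilon=K\big(\delta(\hat P)+\delta(\hat Q)\big)+\big|\hat P(ss^\top)-I\big|.$$

Note that $|S|\le\delta(\hat P)+\delta(\hat Q)\le\varepsilon$. We claim that, for all samples and all $\alpha$,

$$D(P\|P_{\hat\theta_{\rm iw}})=\tfrac12|S|^2+O(\varepsilon^3).\tag{5}$$

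The left side is at most $A\operatorname{diam}\Theta$, so the claim is immediate when $\varepsilon$ exceeds any fixed positive constant. We may therefore assume that $\varepsilon$ is small. Lemma 3 then gives

$$\hat\theta_{\rm tgt}=\hat Ps+O(\varepsilon^2),\qquad\hat\theta_{\rm pre}=\hat Qs+O(\varepsilon^2),\qquad K\big(|\hat\theta_{\rm tgt}|+|\hat\theta_{\rm pre}|\big)\le2\varepsilon.$$

By the last bound and Taylor's theorem, at every target sample point,

$$r=\exp\big(\ell_{\hat\theta_{\rm pre}}-\ell_{\hat\theta_{\rm tgt}}\big)=1+s^\top(\hat\theta_{\rm pre}-\hat\theta_{\rm tgt})+O(\varepsilon^2)=1+O(\varepsilon).$$

The estimator $\hat\theta_{\rm iw}$ maximizes $\mu\ell_\theta$ for the nonnegative measure $\mu=(1+\lambda(r-1))\hat P$. Since $\hat PM\le A$, we have $\delta(\mu)\le\delta(\hat P)+O(\varepsilon)\hat P|F|=O(\varepsilon)$. Lemma 3 now yields

$$\begin{aligned}\hat\theta_{\rm iw}&=\hat Ps+\lambda\hat P(ss^\top)(\hat\theta_{\rm pre}-\hat\theta_{\rm tgt})+O(\varepsilon^2)\\&=(1-\lambda)\hat\theta_{\rm tgt}+\lambda\hat\theta_{\rm pre}+O(\varepsilon^2)=S+O(\varepsilon^2).\end{aligned}$$

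Substituting this in the Taylor expansion $-P\ell_\theta=\frac12|\theta|^2+O(|\theta|^3)$ proves equation 5.

**Step 2: expectations.** We have $|q-p|\le|\log(q/p)|(p+q)\le|\theta_{\rm pre}|M(p+q)$. Integrating against $|F|$ and $|s|^2$ gives

$$\delta(Q)=O(n^{-1/2}),\qquad Q|s|^2=d+O(n^{-1/2}).$$

The parameter $\theta_{\rm pre}$ maximizes $Q\ell_\theta$, so Lemma 3 gives $Qs=\theta_{\rm pre}+O(1/n)$. As $J(\theta_{\rm pre})\to I$, it follows that $|Qs|^2=dt+o(1/n)$. The two sample means in $S$ are independent and the first is centered. Therefore

$$\begin{aligned}\mathbb E|S|^2&=(1-\lambda)^2\frac dn+\lambda^2\Big(\frac{Q|s|^2-|Qs|^2}{m}+|Qs|^2\Big)\\&=d\Big[\frac{(1-\lambda)^2}{n}+\lambda^2\Big(\frac1m+t\Big)\Big]+o(1/n).\end{aligned}\tag{6}$$

For the remainder, equation 1 and the bound on $\delta(Q)$ show that $\|\delta(\hat P)\|_8$, $\|\delta(\hat Q)\|_8$ and $\|\hat P(ss^\top)-I\|_4$ are all $O(n^{-1/2})$. Also $\mathbb EK^8\le nPM^8=O(n)$. By Cauchy–Schwarz, $\|\varepsilon\|_4=O(n^{1/8-1/2})$, so

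$$\mathbb E\varepsilon^3=O(n^{-9/8})=o(1/n).$$

Since $\varepsilon$ does not involve $\alpha$, equations 5 and 6 prove equation 3 uniformly in $\alpha$.

**Step 3: minimization.** Put $u=1/n$, $v=1/m+t$ and $\lambda^*=u/(u+v)$. The bracket in equation 6 is

$$(1-\lambda)^2u+\lambda^2v=\frac{uv}{u+v}+(u+v)(\lambda-\lambda^*)^2.$$

Its unique minimizer is $\lambda^*$, which corresponds to $\alpha^*=u/v$. This is equation 4, and uniformity gives $R(\alpha^*)=\inf R+o(1/n)$.

Finally, $u+v\ge1/n$, so $R(\alpha_n)=\inf R+o(1/n)$ forces $\alpha_n/(1+\alpha_n)-\lambda^*\to0$. If $m=O(n)$, then $\lambda^*$ stays away from $0$ and $1$, and hence $\alpha_n/\alpha^*\to1$. □

### B.2 NONCOMPACT PARAMETER SPACES

Let $\Theta$ be arbitrary, for example $\mathbb R^d$, and assume (R1)–(R3) only for the submodel indexed by a fixed closed ball $B\subset\Theta$. Let $E$ be the event that one of the three estimators lies outside $B$. Suppose that $\Pr(E)\to0$, as is the case for consistent estimators.

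Outside $E$ all three estimators are maximizers over $B$, so equation 5 holds. Moreover, $\mathbb E[|S|^2\mathbf 1_E]\le\|S\|_4^2\Pr(E)^{1/2}=o(1/n)$. Step 2 therefore gives

$$R(\alpha)=\frac d2\cdot\frac{1/n+\alpha^2(1/m+t)}{(1+\alpha)^2}+\mathbb E\big[D(P\|P_{\hat\theta_{\rm iw}})\mathbf 1_E\big]+o(1/n).$$

Thus equation 3 holds if and only if the middle term is $o(1/n)$. The PGIW paper discards the corresponding tail term between its equations 28 and 30.

Local smoothness alone cannot justify discarding it. In the Bernoulli model with success probability in $[0,1]$ and an interior target parameter, all target observations equal $1$ with positive probability. The fitted probability is then $1$, so $R(\alpha)=\infty$ for every $\alpha$ and $n$.

## C LIMITATIONS

As in the original theorem, the dimension is fixed, the model is well specified, and the parameter shift is $O(n^{-1/2})$. The result concerns the estimator in equation 2 with the true value of $t$. It does not analyze the self-consistent reweighting or the estimate of $t$ used in the practical PGIW algorithm.
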